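# Analyzing Model Collapse with Optimal Denoisers: Fresh Noise Collapses, Recycled Noise Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (2024) prove that a linear denoising autoencoder (DAE) collapses when retrained on its own outputs, and argue by analogy that Reflow must collapse too. However, a DAE draws new noise in every round, whereas Reflow keeps each sample paired with the noise that produced it. We show that, for optimal nonlinear denoisers, this difference decides the outcome.

With fresh noise of size $\sigma$, every distribution of finite variance collapses to its mean. The scale erased in $K$ rounds is $\sigma\sqrt{8\log K}$, and the constant 8 is sharp. With recycled noise, which is exactly two-step Euler Reflow, a covariance matrix is conserved. This gives a sharp positive floor on the variance in every direction. A similar floor holds for an exact solver followed by a final denoising step. Finally, shifting the output by half the noise preserves the data covariance exactly, and limits the drift of smooth statistics to $O(\sigma^2)$ over infinitely many rounds.

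## 1 Introduction

Generative models trained on their own samples tend to lose diversity, a phenomenon called *model collapse* (Shumailov et al., 2024). Reflow (Liu et al., 2023) trains on such samples deliberately, in order to straighten sampling paths.

Zhu et al. (2024) connect the two through DAEs. Their Theorem 4.2 shows that a self-trained linear DAE tends to zero. Their Proposition 4.4 asserts that the sampling process drives the output of Reflow to a constant. Its proof assumes that sampler steps behave like that DAE, a gap the authors acknowledge.

The last Euler step of a rectified flow is indeed a denoiser, and it can only remove variance. But it is nonlinear, and it is trained with noise that depends on the data. We therefore ask: *does an optimal denoiser collapse under self-training, and does it matter whether its noise is redrawn or reused?*

**Contribution.**

- **Fresh noise: collapse at a sharp rate.** The optimal DAE always collapses (Theorem 4.2). On a finite data set with minimum distance $\Delta$, collapse begins after $e^{\Delta^2/8\sigma^2}$ rounds, up to powers of $\sigma$ (Theorem 4.3).
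- **Recycled noise: no collapse.** A conservation law gives a sharp variance floor for two-step Reflow (Theorem 4.4). We also treat early-stopped solvers (Theorem 4.6) and identify the Euler samplers for which Reflow always freezes after one round (Proposition 4.7).
- **Mitigation without further real data.** A shift by half the noise removes the first-order drift, uniformly in the number of rounds (Theorem 5.1).

| Training pairs | Sampler | Long-run standard deviation, starting from $s$ |
|---|---|---|
| Fresh noise | DAE, or early-stopped flow | $0$ |
| Recycled noise | DAE, or two Euler steps | at least $\sqrt{s^2+\sigma^2/4}-\sigma/2$ |
| Recycled noise | Early-stopped flow | at least $\sqrt{s^2+\sigma^2}-\sigma$ |

## 2 Related Work

### 2.1 Model Collapse and Iterated Denoising

Bertrand et al. (2024) prove stability of retraining when enough real data is mixed in. For diffusion models, Khelifa et al. (2026a) quantify the propagation of score errors. Khelifa et al. (2026b) show that truncating the sampler causes collapse even with exact scores. These works do not reuse noise–sample pairs.

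Sonoda and Murata (2017) relate DAEs to the backward heat equation. Our fresh-noise loop is a noisy relative of blurring mean shift (Cheng, 1995), and long-lived clusters are known in related self-attention dynamics (Geshkovski et al., 2024). The additional difficulty here is that every round deposits new mass between the clusters, and the next denoiser is trained on that mass.

### 2.2 Reflow and Denoising Corrections

Liu et al. (2023) show that exact rectification preserves marginals and does not increase convex transport costs. Theorem 4.6 adapts their Jensen argument to a sampler that does change the marginal. Pham et al. (2026) study when one exact reflow is straight, and Kim et al. (2025) document drift empirically.

The half-noise shift is related to half-denoising, which is due to Hyvärinen and was analyzed for one round by Beyler and Bach (2025). In our loop it becomes a reflection about a conditional mean, as in over-relaxation (Adler, 1981). Continuous-time dynamics driven by conditionally centered forces appear in Conforti et al. (2023). We know of no earlier version of the conservation law, the variance floors, or the sharp collapse scale below.

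## 3 Preliminaries

Throughout, $Z\sim\mathcal N(0,I_d)$, and the data law $\mu$ has finite covariance $\Sigma$. We write $g_\sigma$ for the density of $\sigma Z$ and $Q(a)=\mathbb P(\mathcal N(0,1)>a)$. A sequence $X_k$ has laws $\mu_k$, covariances $\Sigma_k$, and total variances $V_k=\operatorname{tr}\Sigma_k$. For a unit vector $\theta$, put $s_k(\theta)^2=\theta^\top\Sigma_k\theta$. Regressions are exact unless stated otherwise.

### 3.1 Rectified Flow

Given a coupling $(Z,X)$, set $X^t=tX+(1-t)Z$. Its velocity field is
$$v(t,y)=\mathbb E[X-Z\mid X^t=y].$$
Reflow runs a sampler for $v$ from $Z$, obtains $X'$, and retrains on $(Z,X')$.

Fix $t\in(0,1)$ and put $\sigma=(1-t)/t$. An Euler step from time $t$ to time 1 maps $y$ to
$$y+(1-t)v(t,y)=\mathbb E[X\mid X+\sigma Z=y/t].\tag{1}$$

### 3.2 Two Samplers

The **two-step sampler** is Euler's method on the grid $0,t,1$. If $X$ is a function of $Z$, as it is for generated pairs, then $v(0,Z)=X-Z$. The first step lands exactly on $X^t$, so by (1),
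$$X'=\mathbb E[X\mid X+\sigma Z].$$

The **early-stopped sampler** follows $v$ exactly until time $t$, and then applies (1). Following $v$ exactly means using a random integral curve $(U_\tau)$ with $U_0=Z$ and $U_\tau\sim X^\tau$. Such a curve exists by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). Our results hold for any choice of it.

## 4 Theoretical Analysis of Model Collapse

**Definition 4.1 (Self-consuming optimal DAE).** The two loops are
$$\text{fresh noise:}\quad X_{k+1}=\mathbb E[X_k\mid X_k+\sigma Z_k],$$
$$\text{recycled noise:}\quad X_{k+1}=\mathbb E[X_k\mid X_k+\sigma Z].$$
In the first, $Z_k$ is standard Gaussian and independent of $X_k$. In the second, one coupling $(X_0,Z)$ is fixed at the start.

The first loop also describes, in law, an early-stopped flow retrained on independent pairs. The second is two-step Reflow whenever $X_0$ is a function of $Z$. All proofs are in Appendix A.

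### 4.1 Recursive Training with Fresh Noise

> **Theorem 4.2.** Run the fresh-noise loop from $X_0\sim\mu$.
>
> 1. $X_k\to\mathbb EX_0$ in $L^2$.
> 2. If the support of $\mu$ has diameter $\Delta$, then $V_k\le V_0\big(1-\tfrac12Q(\Delta/2\sigma)\big)^k$.
> 3. Let $R_k$ be the distance between two independent samples from $\mu_k$. For $0<\varepsilon<\ell$,
> $$\frac1K\sum_{k<K}\mathbb P(\varepsilon\le R_k\le\ell)\le\frac{4V_0}{K\varepsilon^2\,Q(\ell/2\sigma)}.$$

For fixed $\varepsilon>0$ and $\eta\in(0,1)$, take $\ell=(1-\eta)\sigma\sqrt{8\log K}$. The last bound then vanishes as $K\to\infty$. So in a typical round, two samples either nearly coincide or are more than $\ell$ apart. The next theorem shows that the constant 8 cannot be increased.

> **Theorem 4.3.** Let $\mu=\sum_{i=1}^nw_i\delta_{c_i}$, with $n\ge2$, all $w_i>0$, and $\Delta=\min_{i\ne j}|c_i-c_j|>0$. In the fresh-noise loop, let $k_\sigma$ be the first round with $W_2(\mu_k,\mu)>\sigma^2$. There is $C=C(\mu)$ such that, for all sufficiently small $\sigma$,
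> $$\sigma^{6d+9}\,e^{\Delta^2/8\sigma^2}\le k_\sigma\le C\sigma^{-1}e^{\Delta^2/8\sigma^2}.$$

Two-point data thus attain the exponential rate in Theorem 4.2(2). By comparison, the best affine denoiser sends each covariance eigenvalue $u$ to $u^2/(u+\sigma^2)$, and destroys the same data in order $\sigma^{-2}$ rounds. The linear model predicts the correct endpoint, but can underestimate the time to reach it by an exponential factor.

### 4.2 Does the Collapse Carry Over to Reflow?

> **Theorem 4.4.** In the recycled-noise loop, the matrix
> $$\Sigma_k+\sigma\operatorname{Cov}(X_k,Z)\tag{2}$$
> does not depend on $k$, and the law of $(X_k,Z)$ converges in $W_2$. In every direction $\theta$ with $\operatorname{Cov}(\theta\cdot X_0,\theta\cdot Z)\ge0$,
> $$s_k(\theta)\ge\sqrt{s_0(\theta)^2+\sigma^2/4}-\sigma/2\qquad\text{for all }k.\tag{3}$$
> If $X_0$ is Gaussian and independent of $Z$, equality holds in the limit along every eigenvector of $\Sigma_0$.

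The sign condition holds for independent pairs. It also holds for pairs generated by the first rectified flow, whether solved exactly or stopped early (Appendix A.4). In these cases even the limiting covariance has the same rank as $\Sigma_0$.

The reason is visible in (2). Any variance that the denoiser removes reappears as covariance with the noise, and a constant output has no such covariance.

**Remark 4.5 (Restricted models).** The proof of (2) uses only that the residual $X_{k+1}-X_k$ is orthogonal to constants, to the input $X_k+\sigma Z$, and to the output $X_{k+1}$. Hence (2) also holds for a recycled-noise DAE with arbitrary features and an unregularized least-squares readout that includes a bias and a linear skip connection. It holds on a fixed finite training set too, with empirical covariances.

> **Theorem 4.6.** Start from $X_0\sim\mu$ independent of $Z$, and run Reflow with the early-stopped sampler. For all $k$ and $\theta$,
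> $$s_k(\theta)\ge\sqrt{s_0(\theta)^2+\sigma^2}-\sigma,\qquad W_2^2(\mu_k,\mu)\le2\sigma\operatorname{tr}\Sigma^{1/2}.$$

For scalar Gaussian data, the first round alone reduces $s_0$ to $s_0^2/\sqrt{s_0^2+\sigma^2}$. The floor for infinitely many rounds is at least half of this value. Theorems 4.2 and 4.6 use the same data, loss and sampler, and differ only in whether the pairs are kept.

For Euler's method used from the first round onward, a stronger conclusion holds up to three steps.

> **Proposition 4.7.** Let $\mu$ have bounded support. Start from independent pairs and use the same $N$-step Euler grid in every round. If $N\le3$ or $d=1$, every later round reproduces the map generated in the first round. For every grid with $N\ge4$ and every $d\ge2$, this fails for some $\mu$ with six atoms.

## 5 Mitigating the Remaining Drift

The floor (3) permits a loss of about $\sigma/2$ in standard deviation. To remove it, take any coupling $(W_0,Z)$ with $W_0\sim\mu$, for example the pairs of an accurate teacher.

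1. Subtract half the noise: $X_0=W_0-\sigma Z/2$.
2. Run the recycled-noise loop.
3. Output $W_k=X_k+\sigma Z/2$.

> **Theorem 5.1.** Every $W_k$ has exactly the mean and covariance of $\mu$. If $\varphi\in C_b^3$ has third derivative of operator norm at most one, then
> $$\sup_{k\ge0}\Big|\mathbb E\varphi(W_k)-\int\varphi\,d\mu\Big|\le\frac{\sigma^2}{6}\sqrt{d(d+2)\operatorname{tr}\Sigma}.$$
> Round $k$ lowers the transport cost $\mathbb E|W_k-Z|^2$ by exactly $\frac2\sigma\mathbb E|X_{k+1}-X_k|^2$.

Thus infinitely many rounds incur the same order of bias in $\sigma$ as one ordinary DAE round on Gaussian data. The denoising losses, which measure path crossings at time $t$, are summable.

## 6 A Gaussian Example

Take $d=1$, $\sigma=1$, and $X_0\sim\mathcal N(0,1)$ independent of the noise. The variances can be computed exactly.

| Round | 0 | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
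| Fresh: $V\mapsto V^2/(V+1)$ | 1 | 1/2 | 1/6 | 1/42 | 1/1806 | 0 |
| Recycled: $V\mapsto1/(3-V)$ | 1 | 1/2 | 2/5 | 5/13 | 13/34 | $(3-\sqrt5)/2$ |

All denoisers here are linear, so the distinction already appears in the model class of Zhu et al.

## 7 Conclusion

An optimal denoiser always collapses with fresh noise. Recycled noise prevents collapse whenever the initial pairs are not negatively correlated. For the samplers covered by our floors, the constant limit asserted by Zhu et al. therefore cannot come from sampling alone. This is compatible with their experiments, which also involve estimation and optimization error.

We do not settle whether Euler Reflow with four or more steps can collapse from independent pairs. We also do not describe the fresh-noise loop after its first modes begin to merge.

## Appendix A. Proofs

In both loops, and for the early-stopped sampler, $\mu_{k+1}$ is the law of a conditional expectation of a variable with law $\mu_k$. Composing the resulting martingale kernels gives variables $A\sim\mu_0$ and $B\sim\mu_k$ with $\mathbb E[A\mid B]=B$.

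Consequently the mean is constant, the support stays in the closed convex hull of $\operatorname{supp}\mu_0$, the family $|X_k|^2$ is uniformly integrable, and
$$\Sigma_k\preceq\Sigma_0,\qquad W_2^2(\mu_k,\mu_0)\le V_0-V_k.\tag{4}$$

### A.1 Proof of Theorem 4.2

The decrement $V_k-V_{k+1}$ is the minimum mean squared error for estimating $X_k$ from $X_k+\sigma Z_k$.

Generate $X_k$ by drawing two independent points from $\mu_k$ and selecting one with a fair coin. Revealing the two points to the estimator cannot increase its optimal error. If they are at distance $r$, every test between them errs with probability at least $Q(r/2\sigma)$. Rounding an estimate to the nearer point is such a test, and when it errs the estimate is off by at least $r/2$. Therefore
$$V_k-V_{k+1}\ge\tfrac14\,\mathbb E\big[R_k^2\,Q(R_k/2\sigma)\big].\tag{5}$$

Summing (5) gives part 3. Part 2 follows from $R_k\le\Delta$ and $\mathbb ER_k^2=2V_k$.

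The right side of (5) tends to zero and $(R_k)$ is tight, so $R_k\to0$ in probability. Uniform integrability gives $V_k\to0$, which is part 1. ∎

### A.2 Proof of Theorem 4.3

Let $p_k=\mu_k*g_\sigma$, and let $D_k(y)=\mathbb E[X_k\mid X_k+\sigma Z_k=y]$. The function
$$F_k(y)=\sigma^2\log\int e^{(y\cdot x-|x|^2/2)/\sigma^2}\,\mu_k(dx)$$
is convex, with gradient $D_k$.

**Lemma A.1.** For all $y,y'$,
$$p_k(y)\,g_\sigma(y'-D_k(y))\le p_k(y')\,g_\sigma(y-D_k(y)).$$

*Proof.* Put $x=D_k(y)$. As a function of $u$, the quantity $\sigma^2\log[p_k(u)/g_\sigma(u-x)]$ equals $F_k(u)-u\cdot x$ plus a constant. It is convex and its gradient vanishes at $y$, so it is minimized there. ∎

**Setup.** Constants $c,C>0$ depend only on $\mu$ and $d$, and $\sigma$ is small. Choose $L\ge1$ with $\mathcal C=\{c_i\}\subset B(0,L)$. Then every $\mu_k$ is supported in this ball, and $|D_k|\le L$. Put
$$\mathcal B=B(0,5L),\qquad p_*(y)=\max_i g_\sigma(y-c_i).$$
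If $|x|\le L$, $|x-c_i|\le\sigma^2$ and $y\in\mathcal B$, then
$$e^{-6L}\le g_\sigma(y-x)/g_\sigma(y-c_i)\le e^{6L}.\tag{6}$$

We prove by induction, for $k\le\sigma^{6d+9}e^{\Delta^2/8\sigma^2}$, that
$$p_k\le2e^{6L}p_*\quad\text{on }\mathcal B.\tag{7}$$
This holds at $k=0$. Assume it holds through round $k$.

**Step 1: little mass crosses between cells.** Let $\pi(y)$ be a nearest point of $\mathcal C$ to $y$. Let $\Gamma$ be the closed set of points with more than one nearest point. Every point of $\Gamma$ is at distance at least $\Delta/2$ from $\mathcal C$.

For $j\le k$, realize $Y_j=X_j+\sigma Z_j$ by running Brownian motion from $X_j$ for time $\sigma^2$. If $\pi(X_j)\ne\pi(Y_j)$, the path meets $\Gamma$. By the strong Markov property, a path that meets $\Gamma$ ends within $\sigma^2$ of it with probability at least $\mathbb P(|Z|\le\sigma)\ge c\sigma^d$. Using (7) on $\mathcal B$ and a Gaussian tail bound outside it,
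$$\mathbb P(\pi(X_j)\ne\pi(Y_j))\le C\sigma^{-d}\,\mathbb P(\operatorname{dist}(Y_j,\Gamma)\le\sigma^2)\le C\sigma^{-2d}e^{-\Delta^2/8\sigma^2}=:\delta.$$

Set $e_j=\mathbb E\operatorname{dist}(X_j,\mathcal C)^2$. Since $X_j-X_{j+1}$ is orthogonal to functions of $Y_j$,
$$(V_j-V_{j+1})+e_{j+1}\le\mathbb E|X_j-\pi(Y_j)|^2\le e_j+4L^2\delta.$$
Sum this from $e_0=0$ and apply (4) to get
$$W_2^2(\mu_j,\mu)\le C\sigma^{4d+9}\qquad(j\le k+1).\tag{8}$$

By Markov's inequality, $\mu_k$ has mass at least $w_i/2$ within $\sigma^2$ of each $c_i$. Hence (6) gives $p_k\ge c\,p_*$ on $\mathcal B$.

**Step 2: reduction to a volume bound.** Let $E=\{y:\operatorname{dist}(D_k(y),\mathcal C)>\sigma^2\}$. By (8),
$$\int_Ep_k\le C\sigma^{4d+5}.\tag{9}$$
In the integral $p_{k+1}(y')=\int p_k(y)g_\sigma(y'-D_k(y))\,dy$, use (6) outside $E$ and Lemma A.1 on $E$. For $y'\in\mathcal B$ this gives
$$p_{k+1}(y')\le e^{6L}p_*(y')+p_k(y')\int_Eg_\sigma(y-D_k(y))\,dy.$$
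To close the induction, it suffices to show that the last integral is at most $1/2$.

Set
$$b=\sigma\sqrt{2(d+1)\log(1/\sigma)},\qquad S=\{y:|y-D_k(y)|\le b\}\subset B(0,2L).$$
On $B(0,2L)\setminus S$ the integrand is $O(\sigma)$. Outside $B(0,2L)$ we have $|y-D_k(y)|\ge|y|/2$, so that region contributes $o(1)$. Since $g_\sigma\le\sigma^{-d}$, it remains to prove
$$\operatorname{vol}(S\cap E)=o(\sigma^d).\tag{10}$$

**Step 3: $S$ is covered by $2^n$ sets of diameter at most $5b$.** Let $F_*(y)=\max_i(y\cdot c_i-|c_i|^2/2)$. The upper and lower bounds on $p_k$ give $|F_k-F_*|\le C\sigma^2$ on $\mathcal B$. By convexity of $F_k$, for $y,y'\in\mathcal B$ and $x=D_k(y)$,
$$F_*(y')\ge F_*(y)+x\cdot(y'-y)-C\sigma^2.\tag{11}$$

For $y\in S$, let $\tilde y$ minimize $F_*(u)+|u-y-x|^2/2$. Then
$$\tilde x:=y+x-\tilde y\in\partial F_*(\tilde y)=\operatorname{conv}\{c_i:i\in I\},$$
where $I$ indexes the points of $\mathcal C$ nearest to $\tilde y$. In particular $|\tilde y|\le4L$.

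Add (11), with $y'=\tilde y$, to the inequality $F_*(y)\ge F_*(\tilde y)+\tilde x\cdot(y-\tilde y)$. This gives $|\tilde y-y|=|\tilde x-x|\le C\sigma$. Hence $|\tilde y-\tilde x|\le2b$.

Suppose $y_1,y_2\in S$ give the same set $I$. Then $\tilde y_1-\tilde y_2$ is orthogonal to $c_i-c_j$ for all $i,j\in I$, and hence to $\tilde x_1-\tilde x_2$. Therefore
$$|\tilde y_1-\tilde y_2|\le|(\tilde y_1-\tilde x_1)-(\tilde y_2-\tilde x_2)|\le4b,$$
and $|y_1-y_2|\le5b$.

**Step 4: proof of (10).** The set $\Gamma$ lies in finitely many hyperplanes. By Step 3, the part of $S$ within $\sigma^{3/2}$ of $\Gamma$ has volume at most $Cb^{d-1}\sigma^{3/2}=o(\sigma^d)$.

Now let $y\in S$ have $h=\operatorname{dist}(y,\Gamma)>\sigma^{3/2}$, and let $c_i=\pi(y)$. On $B(y,h)$ the function $F_*$ is affine with gradient $c_i$. Thus (11) gives
$$|D_k(y)-c_i|\le C\sigma^2/\min(h,L).$$
It follows that $|y-c_i|\le b+C\sqrt\sigma$, and so in fact $h\ge\Delta/4$. Applying the same bound again gives $|y-c_i|\le2b$.

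At such points $p_k(y)\ge c\,p_*(y)\ge c\,\sigma^{3d+4}$. By (9), those that lie in $E$ have total volume at most $C\sigma^{d+1}$.

All these estimates are uniform in $k$. This proves (10) and closes the induction. The lower bound on $k_\sigma$ now follows from (8).

**Upper bound.** Suppose $W_2(\mu_k,\mu)\le\sigma^2$. By Markov's inequality, $\mu_k$ has mass at least $w_i/2$ within $C\sigma^2$ of each $c_i$. Hence $|R_k-\Delta|\le C\sigma^2$ with probability at least $c$. By (5),
$$V_k-V_{k+1}\ge c\,\sigma e^{-\Delta^2/8\sigma^2}.$$
These decrements sum to at most $V_0$, which bounds $k_\sigma$. ∎

### A.3 Proof of Theorem 4.4

Put $Y_k=X_k+\sigma Z$ and $\xi_k=X_{k+1}-X_k$. The residual $\xi_k$ is centered and orthogonal to the coordinates of $Y_k$ and $X_{k+1}$. Since $\sigma Z=Y_k-X_{k+1}+\xi_k$,
$$\Sigma_k-\Sigma_{k+1}=\mathbb E[\xi_k\xi_k^\top]=\sigma\,\mathbb E[\xi_kZ^\top].\tag{12}$$
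This proves that (2) is conserved.

By Cauchy–Schwarz, $\operatorname{Cov}(\theta\cdot X_k,\theta\cdot Z)\le s_k(\theta)$. Under the sign condition, conservation therefore gives $s_k^2+\sigma s_k\ge s_0^2$, which is (3).

For convergence, let $\bar Z_k=\mathbb E[Z\mid Y_k]$. Conditioning the identity $Y_k=X_k+\sigma Z$ on $Y_k$ gives
$$\xi_k=\sigma(Z-\bar Z_k).\tag{13}$$
Let $\psi(x,z)$ have bounded Hessian. Expand both $\psi(X_k,Z)$ and $\psi(X_{k+1},Z)$ about the $Y_k$-measurable point $(X_{k+1},\bar Z_k)$. By (13), the linear terms have mean zero. Hence
$$|\mathbb E\psi(X_{k+1},Z)-\mathbb E\psi(X_k,Z)|\le C_{\psi,\sigma}\,\mathbb E|\xi_k|^2,$$
which is summable by (12). The joint laws are tight, so they converge weakly. Uniform integrability upgrades this to convergence in $W_2$.

For independent Gaussian data, the loop separates in an eigenbasis of $\Sigma_0$. In one coordinate, conservation gives $\operatorname{Cov}(X_k,Y_k)=V_0$ and $\operatorname{Var}Y_k=2V_0-V_k+\sigma^2$. Gaussian regression then yields
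$$V_{k+1}=\frac{V_0^2}{2V_0-V_k+\sigma^2}.$$
The sequence decreases to some $V\in[0,V_0]$ with $(V_0-V)^2=\sigma^2V$. Thus $V+\sigma\sqrt V=V_0$, which is equality in (3). ∎

### A.4 Proof of Theorem 4.6

Fix $\theta$ and consider one round $(Z,X)\mapsto(Z,X')$. Write
$$s^2=\operatorname{Var}(\theta\cdot X),\qquad c=\operatorname{Cov}(\theta\cdot X,\theta\cdot Z),\qquad\ell=\mathbb E\operatorname{Var}\big(\theta\cdot(X-Z)\mid X^t\big),$$
and use primes for the new pair. Since $X=X^t+(1-t)(X-Z)$ and $U_t\sim X^t$, equation (1) gives
$$s^2-s'^2=(1-t)^2\ell.$$

The new displacement is an average of velocities:
$$X'-Z=\int_0^tv(\tau,U_\tau)\,d\tau+(1-t)\,v(t,U_t).$$
Each $\theta\cdot v(\tau,U_\tau)$ has the law of a conditional expectation of $\theta\cdot(X-Z)$. Its variance is therefore at most $s^2-2c+1$, and at $\tau=t$ it is smaller by exactly $\ell$. By convexity of the variance,
$$s'^2-2c'+1\le s^2-2c+1-(1-t)\ell.$$
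Combining the two displays involving $\ell$ gives $2(c'-c)\ge t(1-t)\ell$. In particular $c'\ge c$. This also holds for $t=1$, which proves the sign claim made after Theorem 4.4.

For $t<1$, the inequality reads $2\sigma(c'-c)\ge s^2-s'^2$. Summing over rounds from $c_0=0$,
$$s_0^2-s_k^2\le2\sigma c_k\le2\sigma s_k.$$
This is the stated floor. For the Wasserstein bound, sum over an eigenbasis of $\Sigma$, use $s_k\le s_0$, and apply (4). ∎

### A.5 Proof of Proposition 4.7

For the grid $0=t_0<\dots<t_N=1$ and $i<N$, put
$$a_i=\frac{t_i}{1-t_i},\qquad M_i(u)=\mathbb E[X\mid Z+a_iX=u],$$
with $X\sim\mu$ independent of $Z$. Divide the Euler state at time $t_i$ by $1-t_i$. With $h_i=a_{i+1}-a_i$, the first-round map $T$ is then given by
$$u_0=z,\qquad u_{i+1}=u_i+h_iM_i(u_i),\qquad T(z)=M_{N-1}(u_{N-1}).$$
The Jacobians $J_i=\nabla M_i(u_i)=a_i\operatorname{Cov}(X\mid Z+a_iX=u_i)$ are positive semidefinite, and $J_0=0$. Thus
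$$\nabla T=J_{N-1}(I+h_{N-2}J_{N-2})\cdots(I+h_1J_1).$$

**The case $N\le3$ or $d=1$.** Here $\nabla T$ is a positive semidefinite matrix times a positive definite one, so its eigenvalues are nonnegative. Since $T$ is bounded, $z\mapsto z+aT(z)$ is a proper local diffeomorphism for every $a\ge0$. By Hadamard's global inverse theorem it is a diffeomorphism of $\mathbb R^d$. The straight paths from $z$ to $T(z)$ therefore do not meet before time 1, and the next Euler run retraces them exactly.

**The case $N\ge4$.** It suffices to work in a plane. Take unit vectors $e_1,e_2,e_3$ at mutual angles of $120^\circ$, and numbers $r_1>r_2>r_3>0$. Place atoms at $\pm Rr_je_j$, with weights proportional to $e^{R^2\beta_j}$.

Choose the $\beta_j$ so that, for each $1\le i<N$, the quantity $\beta_j-a_i^2r_j^2/2$ is uniquely maximized at $j=\min(i,3)$. This is possible because these are three affine functions of $a_i^2$ with increasing slopes.

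By symmetry, $z=0$ gives $u_i=0$ for all $i$. There $J_i=a_iR^2r_j^2e_je_j^\top$ with $j=\min(i,3)$, up to an error exponentially small in $R^2$. Since $(e_1\cdot e_2)(e_2\cdot e_3)(e_3\cdot e_1)=-1/8$, as $R\to\infty$ we have
$$\operatorname{tr}\nabla T(0)\to-\infty,\qquad\det\nabla T(0)\to0.$$

For large $R$, the map $\Phi(z)=z+a_1T(z)$ thus has negative Jacobian determinant at 0. It has degree one, being a bounded perturbation of the identity. A regular value near $\Phi(0)$ must therefore have a second preimage, so two disjoint open sets map diffeomorphically onto the same set.

The second-round output depends on $z$ only through $\Phi(z)$. But $T$ takes different values at distinct points with equal $\Phi$. Hence the two maps differ on a set of positive measure. ∎

### A.6 Proof of Theorem 5.1

The mean of $W_k$ is constant. Its covariance is the symmetric part of (2) plus $\sigma^2I/4$, so it is constant too. The cost identity follows from this and (12).

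Let $m_k=\mathbb E[W_k\mid Y_k]$. By (13), each round is a reflection about $m_k$:
$$W_k=m_k-\xi_k/2,\qquad W_{k+1}=m_k+\xi_k/2.$$
Expand $\varphi$ about $m_k$. The linear terms have mean zero and the quadratic terms cancel, so
$$|\mathbb E\varphi(W_{k+1})-\mathbb E\varphi(W_k)|\le\tfrac1{24}\mathbb E|\xi_k|^3.\tag{14}$$

To sum the third moments, put $f(z)=|z|z$. For all vectors $a,b$,
$$(f(a)-f(b))\cdot(a-b)=\tfrac12(|a|+|b|)\big(|a-b|^2+(|a|-|b|)^2\big)\ge\tfrac12|a-b|^3.$$
Using (13) and $\mathbb E[\xi_k\mid Y_k]=0$,
$$\mathbb E[\xi_k\cdot f(Z)]=\mathbb E\big[\xi_k\cdot(f(Z)-f(\bar Z_k))\big]\ge\frac{\mathbb E|\xi_k|^3}{2\sigma^2}.$$
The left side telescopes, because the same $Z$ is used in every round. By Cauchy–Schwarz and $\mathbb E|Z|^4=d(d+2)$,
$$\sum_{k<K}\mathbb E|\xi_k|^3\le2\sigma^2\,\mathbb E[(W_K-W_0)\cdot f(Z)]\le4\sigma^2\sqrt{d(d+2)\operatorname{tr}\Sigma}.$$
Summing (14) completes the proof. ∎
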